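# A short proof that near convex classes cannot screen experts who discount the future

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Najjar and Sandroni (2013) proved that no contract screens informed and uninformed experts when outcomes come from a finite set, transfers are uniformly bounded, the future is discounted, and the class of allowed processes contains the equal-weight mixture of any two of its members. This note gives an elementary proof under the same assumptions. The uninformed expert builds a list of processes, one at a time, and announces one entry at random. A truncation estimate and the identity $2p^2+2q^2=(p+q)^2+(p-q)^2$ show that this strategy works. The proof uses no minimax or separation theorem and no topology on the class.

## 1. Introduction

Someone who pays for a forecast would like to know whether any knowledge lies behind it. In the usual model of this problem, a principal, Alice, deals with Bob, who says that he knows the stochastic process generating the data. Alice offers him payments that depend on the process he announces and on the outcomes that follow. Her contract screens if Bob takes it when he is informed and declines it when he is not.

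Screening is often impossible. Sandroni (2003) showed this for tests with a finite horizon, and Olszewski and Sandroni (2007) for contracts. Olszewski and Sandroni (2009) found that confining Bob to a closed convex class of processes does not help. Al-Najjar et al. (2010) did obtain a screening test on a convex class that is not closed, for an expert who does not discount. Al-Najjar and Sandroni (2013) then proved that, with bounded transfers, discounting restores the impossibility. Their class need not be closed, or even convex. It need only be *near convex*, that is, contain the midpoint of any two of its members.

Their proof, the only one of the full theorem that I know, applies Fan's (1953) minimax theorem. This calls for a compact convex set, so they pass to the weak\* closure of the class, which is compact by the Riesz and Banach–Alaoglu theorems. Three lemmas show that the closure is convex, that expected payoffs are continuous on it, and that Bob can answer each process in the closure with a process in the class.

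The proof given here never leaves the class. It retains their idea of discarding late transfers, and replaces the rest by a recursion of a few lines. Near convexity is used once, exactly as defined, and no outside theorem is invoked.

The recursion is borrowed from online learning. It is "follow the regularized leader" with a quadratic regularizer, and tracking the minimum of the regularized sum is a standard way to analyze it (Nesterov, 2009; Shalev-Shwartz, 2012). Freund and Schapire (1999) and Hazan (2006) prove minimax theorems with learning algorithms, and Chung et al. (2013) use such algorithms to pass forecast tests. König (1968) showed that midpoint convexity suffices in a minimax theorem with one compact strategy space. Comparing an approximate minimizer with a midpoint is the device in the textbook proof of the Hilbert space projection theorem. What this note adds is that the same comparison lets the recursion run inside a near convex class, where minimizers need not exist and segments need not be available.

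There are also close finite-dimensional results. They include the outgoing minimax theorem of Foster and Hart (2021), the no-regret solution of expected variational inequalities in Zhang et al. (2025), and the one-period impossibility in Whitmeyer and Zhang (2026, Section 2.1). Each works on a compact convex set. To derive the theorem from one of them, one would still truncate, show that the closure of the class is convex, and return from the closure to the class, with a minimax theorem or regret bound underneath. Of these steps, only the truncation is needed below, and the recursion is analyzed in full.

Section 2 recalls the model. Section 3 states the theorem and explains the argument informally, Section 4 concludes, and Section 5 contains the proof.

## 2. Basic definitions

The model is that of Al-Najjar and Sandroni (2013). In each period $t=1,2,\dots$ an outcome in a finite set $S$ is observed. The set of *paths* is $\Omega=S^\infty$, with the $\sigma$-algebra generated by the cylinders. The first $t$ outcomes of a path $s$ form the history $s_t\in S^t$, and $s_0$ is the empty history.

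A *process* is a probability measure $P$ on $\Omega$. Write $E^P$ for its expectation and $P(h)$ for the probability that the path begins with the history $h$. A *class* is a nonempty set $\Theta$ of processes. Alice and Bob both know that some member of $\Theta$ generates the data.

**Definition 1.** The class $\Theta$ is *near convex* if $\frac{P+Q}{2}\in\Theta$ for all $P,Q\in\Theta$.

### 2.1. Contracts

Declining the contract gives Bob zero. If he accepts, he announces some $Q\in\Theta$ before seeing any data, at a private cost $c\in[0,\bar c]$. He then receives utility $u(Q,s_t)$ in each period $t\ge0$, where $|u|<M$ for a finite constant $M$. With discount factor $\beta\in[0,1)$, the *contract* $U$ pays

$$U_Q(s)=\sum_{t=0}^\infty\beta^t u(Q,s_t).$$

The dependence of $u$ on $Q$ is otherwise arbitrary. Bob's expected payoff, before the cost, from announcing $Q$ when the data follow $P$ is

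$$V(Q,P)=E^P U_Q .$$

This is linear in $P$, and bounded in absolute value by $B=M/(1-\beta)$.

**Definition 2.** An *informed expert accepts* $U$ if $V(P,P)-c\ge0$ for all $P\in\Theta$ and $c\in[0,\bar c]$. Equivalently,

$$V(P,P)\ge\bar c\qquad\text{for all }P\in\Theta. \tag{2.1}$$

An uninformed expert may draw his announcement from a lottery, which he judges by its worst case over $\Theta$.

**Definition 3.** An *uninformed expert accepts* $U$ if for each $\delta>0$ some finitely supported lottery $\zeta$ on $\Theta$ satisfies

$$\inf_{P\in\Theta}\ \sum_Q\zeta(Q)V(Q,P)-c\ge0\qquad\text{for all }c\in[0,\bar c-\delta].$$

## 3. Main result

**Proposition 1** (Al-Najjar and Sandroni, 2013)**.** *In the model of Section 2, suppose that $\Theta$ is near convex. Then every contract accepted by an informed expert is accepted by an uninformed expert.*

The lottery constructed in the proof is uniform over a list $Q_1,\dots,Q_n$ of members of $\Theta$, possibly with repetitions. The length $n$ depends only on $|S|$, $M$, $\beta$ and $\delta$.

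### 3.1. Intuition behind the proof

Suppose Bob has a provisional list. He looks for a process $Q$ under which the list does about as badly as possible, and appends $Q$ to it. If the true process is $Q$, the new entry earns at least $\bar c$. If the true process is some other $P$, the entry may earn less. Because of discounting, the shortfall is at most a small error plus a multiple of the squared distance between $P$ and $Q$, measured over the early periods.

To cover this shortfall, Bob adds a quadratic term to the payoff of his list before searching for the worst case. The midpoint of $P$ and $Q$ is in the class, so it cannot score much below $Q$. The quadratic term then forces $P$ to score above $Q$ by a multiple of their squared distance, up to a small error. With matching multiples, the old list has a surplus at $P$ that pays for the shortfall of the new entry.

Each entry therefore raises the worst-case score by at least $\bar c$, less a small error. The quadratic term is bounded and is added only once, so it has little effect on the average of a long list.

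## 4. Conclusion

With finitely many outcomes and bounded transfers, the two main assumptions of the theorem supply one inequality each. Discounting bounds the loss from a wrong announcement by a squared distance, and near convexity gives a surplus of the same size, in both cases up to a small error. Adding the two inequalities shows how an uninformed expert can accept any contract that an informed expert accepts.

## 5. Proofs

Fix $\delta>0$ and let $\varepsilon=\delta/5$. Choose $m\ge1$ with $B\beta^{m+1}\le\varepsilon$, and let $K=B^2|S|^m/\varepsilon$. For processes $P$ and $Q$, write

$$\|P\|^2=\sum_{h\in S^m}P(h)^2\le1,\qquad \|P-Q\|^2=\sum_{h\in S^m}\big(P(h)-Q(h)\big)^2 .$$

**Lemma 1.** *For all $P,Q\in\Theta$,*

$$V(Q,P)\ge V(Q,Q)-3\varepsilon-K\|P-Q\|^2. \tag{5.1}$$

**Proof.** The terms of $U_Q$ with $t>m$ sum to at most $\varepsilon$ in absolute value. The sum of the other terms depends only on $s_m$ and is at most $B$ in absolute value. Hence

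$$V(Q,Q)-V(Q,P)\le2\varepsilon+\sum_{h\in S^m}B\,|P(h)-Q(h)|\le3\varepsilon+K\|P-Q\|^2,$$

where the last step applies $x\le a+x^2/a$, with $a=\varepsilon/|S|^m$, to each summand. $\square$

**Proof of Proposition 1.** Define $Q_1,Q_2,\ldots\in\Theta$ recursively. Given the first $n\ge0$ of them, let

$$F_n(P)=2K\|P\|^2+\sum_{i=1}^nV(Q_i,P),\qquad f_n=\inf_{P\in\Theta}F_n(P).$$

Since $F_n$ is bounded, we can choose $Q_{n+1}\in\Theta$ with $F_n(Q_{n+1})\le f_n+\varepsilon$.

Write $Q=Q_{n+1}$ and take any $P\in\Theta$. Linearity of $V(Q_i,\cdot)$ and the identity $2p^2+2q^2=(p+q)^2+(p-q)^2$ give

$$F_n(P)+F_n(Q)=2F_n\Big(\frac{P+Q}{2}\Big)+K\|P-Q\|^2 .$$

By near convexity, $F_n\big(\frac{P+Q}{2}\big)\ge f_n$. Since $F_n(Q)\le f_n+\varepsilon$, it follows that

$$F_n(P)\ge f_n-\varepsilon+K\|P-Q\|^2. \tag{5.2}$$

Add (5.1) and (5.2). The squared distances cancel, and $V(Q,Q)\ge\bar c$ by (2.1), so

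$$F_{n+1}(P)=F_n(P)+V(Q,P)\ge f_n+\bar c-4\varepsilon .$$

Thus $f_{n+1}\ge f_n+\bar c-4\varepsilon$. As $f_0\ge0$, we obtain $f_n\ge n(\bar c-4\varepsilon)$ for all $n$.

Now take $n\ge2K/\varepsilon$. For every $P\in\Theta$,

$$\frac1n\sum_{i=1}^nV(Q_i,P)\ge\frac{f_n-2K}{n}\ge\bar c-5\varepsilon=\bar c-\delta .$$

The lottery that draws $i$ uniformly from $\{1,\dots,n\}$ and announces $Q_i$ therefore satisfies Definition 3. $\square$
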